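\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\PP}{\mathrm P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Performative Power under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performative power measures how far a platform can move the behavior of its users. Hardt, Jagadeesan and Mendler-D\"unner showed that it is at least the causal effect of display position, provided that users do not affect one another. We remove this assumption and determine what its removal costs. Suppose spillovers involve interactions of order at most $k$, each user responds to at most $d$ others, and the position effect $\beta_p$ is measured while a share $p\le 1/2$ of users is treated. We prove that performative power is at least $2\beta_p/\min\{\Lambda_k,\,2d+1,\,1/p\}$, where $\Lambda_k=k\cot\frac{\pi}{2k}+(k+1)\cot\frac{\pi}{2k+2}$. Each of the three terms is the exact optimal constant when the other two are absent, and their minimum is always optimal within a factor of six. In particular, the original bound survives additive spillovers of any sign and strength on any network. For a balanced experiment it needs no assumption on interference at all.
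\end{abstract}

\section{Introduction}

Much of the value of a digital platform comes from the way its users affect each other. Viewers share videos, follow trending lists, and compete for the same inventory. A method for measuring the power of a platform should remain valid in the presence of these effects.

\citet{HJM22} define \emph{performative power} as the largest average change in participant behavior that a firm can cause with one of its actions. Their \emph{discrete display design} ties this quantity to something that empirical studies report: the effect $\beta$ of swapping the top two items shown to a single viewer. Their main theorem states that performative power is at least $\beta$ if there is no interference between viewers. The proof applies the swap to everyone and adds up the individual effects.

With interference this argument breaks down. Spillovers can cancel the individual effects, so that swapping for everyone changes nothing. Yet the platform has other actions, since it can swap for any subset of its viewers. We ask whether spillovers can neutralize all of these actions at once.

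\subsection{Our contribution}

We prove a lower bound on performative power that applies to every population (Theorem~\ref{thm:main}). It keeps the action set, the outcome and the metric of the original design. The bound depends on the order of the interactions and on the number of neighbors a viewer has, but not on the size or sign of the spillovers. It covers the unilateral effect $\beta=\beta_0$, and also the effect $\beta_p$ in an experiment that treats a share $p$ of viewers. Table~\ref{tab} lists special cases. The second row has the conclusion of the original theorem under a much weaker hypothesis.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Interference & \citet{HJM22} & This work\\
\midrule
None & $\beta$ & $2\beta$\\
Additive, any network & -- & $\beta$\\
Pairwise interactions, any network & -- & $2\beta/(2+3\sqrt3)$\\
Interactions of order $k$, any network & -- & $2\beta/\Lambda_k\sim\pi\beta/(2k^2)$\\
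Arbitrary, at most $d$ neighbors & -- & $2\beta/(2d+1)$\\
Arbitrary, treated share $0<p\le1/2$ & -- & $2p\beta_p$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on performative power. Every constant in the last column is optimal.}
\label{tab}
\end{table}

We then show that the bound cannot be improved (Theorem~\ref{thm:sharp}). For all $k$, $d$ and $p$ it is within a factor of six of the best possible bound, and this factor tends to one whenever one of the three terms is much smaller than the other two.

Finally, we consider an investigator who knows the position effect at every treated share. We find the least performative power compatible with this knowledge (Proposition~\ref{prop:curve}). This yields bounds that allow arbitrary spillovers and restrict only how they modify the average position effect.

\subsection{Related work}

The closest work is the theorem of \citet[Section~5]{HJM22}, which the survey of \citet{HM23} restates under the same no-interference assumption. \citet{MCH24} apply the framework to online search in a randomized experiment, and \citet{CHM23} study the steerability of consumption from observational data. We are not aware of an earlier bound on performative power in terms of position effects that allows interference.

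Our \emph{models of interference} are standard. Low-order interactions are studied by \citet{CEY22,CEY23}, who use the fact that mean outcomes are then polynomials in the treatment probability. The quantity $\beta_p$ is the magnitude of the average direct effect of \citet{HH08} and \citet{SAH21}. Independent sets are a familiar way to isolate direct effects; see \citet{KHS26} and the references there. This literature is mainly concerned with estimation, whereas we compare two population quantities. \citet{Choi24} shows that under arbitrary interference, a contrast between treated and control units bounds from below the number of units affected by treatment. Our elementary $1/p$ term is in the same spirit. It gives nothing for the unilateral effect, where $p=0$.

Our \emph{techniques} draw on the polynomial method, in which one symmetrizes a function on the Boolean cube and applies Markov's inequality \citep{NS94}; see also \citet{EI20}. That method suggests a loss of order $k^2$. The number $m\cot\frac{\pi}{2m}$ and the stretched Chebyshev polynomial used below come from the inequality of \citet{Schur19} for polynomials that vanish at both ends of an interval. To obtain the exact constant, we reduce to a pair of polynomials of consecutive degrees that need not vanish at the right endpoint, and show that their contributions from that endpoint offset each other.

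\section{Discrete display design with interference}

\subsection{Performative power and position effects}

We recall the setting of \citet{HJM22}. There is a set $\cU$ of $n$ viewers and a set of $C$ items, where item $0$ stands for no content. A score function $s\colon\cU\to\mathbb R^C$ determines the two items shown to each viewer, in order of decreasing score. The platform currently uses $s_{\rm curr}$, and we take each viewer's three highest scores to be distinct. With $\delta$ the largest gap between a viewer's top two scores, the action set is
\[
\cS=\{s:\ \|s(u)-s_{\rm curr}(u)\|_\infty\le\delta\text{ for all }u\in\cU\}.
\]
The potential outcome $z_s(u)$ is the distribution of the item that $u$ consumes under $s$. It is a possibly random point of the probability simplex, and $z(u)=z_{s_{\rm curr}}(u)$. Performative power is
\[
\PP=\sup_{s\in\cS}\ \frac1n\sum_{u\in\cU}\E\,\|z_s(u)-z(u)\|_1 .
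\]

For $t\in\{0,1\}^\cU$, let $s_t\in\cS$ exchange the top two scores of exactly those viewers with $t_u=1$. Let $i(u)$ be the item currently in the first slot of $u$. The \emph{response} of $u$ is
\[
g_u(t)=\E\,z_{s_t}(u)[i(u)]-\E\,z(u)[i(u)],\qquad\text{so that } g_u(0)=0.
\]
It may depend on all coordinates of $t$. We write $t^{u\to j}$ for $t$ with coordinate $u$ set to $j$.

\begin{definition}[Position effect at share $p$]
Let $T$ have independent Bernoulli$(p)$ coordinates. Define
\[
\tau_u(p)=\E\big[g_u(T^{u\to1})-g_u(T^{u\to0})\big],\qquad
\tau(p)=\frac1n\sum_{u\in\cU}\tau_u(p),\qquad \beta_p=|\tau(p)|.
\]
\end{definition}

At $p=0$ we recover the unilateral effect $\beta=\beta_0$ of the original design. For $0<p<1$, $\tau(p)$ is the expected inverse-probability-weighted contrast between the two arms of an A/B test. Without interference, $\tau(p)$ does not depend on $p$.

\begin{definition}[Order and neighbors]
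The responses have \emph{order at most $k$}, where $k\ge1$, if each $g_u$ is a multilinear polynomial in $t$ of degree at most $k$. They have \emph{at most $d$ neighbors}, where $d\ge0$, if each $g_u$ depends only on $t_u$ and on a set $N(u)$ of at most $d$ other coordinates. The values $k=\infty$ and $d=\infty$ impose no restriction.
\end{definition}

No interference implies $k=1$ and $d=0$. The neighbor relation need not be symmetric or known, and one viewer may influence any number of others.

\subsection{Running example: Peer effects in content recommendation}

Suppose the vector $y$ of probabilities of watching the current top item solves a linear peer-effects equation $y=\mu+Dt+Wy$, with $I-W$ invertible. Positive entries of $W$ describe herding and negative entries describe congestion. Then $g(t)=(I-W)^{-1}Dt$. Every viewer may be affected by every other, but the order is $k=1$.

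Even order one defeats the original argument. Let $x_u$ be the fraction of the other viewers who are swapped, and take $g_u(t)=-\beta(t_u-x_u)$. The unilateral effect is $\beta$, yet swapping for everyone has no effect. Swapping for half of the viewers, however, moves every response by about $\beta/2$.

Higher orders can do more damage. If $g_u(t)=-\beta\,t_u\prod_{v\ne u}(1-t_v)$, the unilateral effect is again $\beta$, but no assignment moves more than one viewer. Some dependence on $k$, $d$ or $p$ is therefore unavoidable.

\section{From position effects to power under interference}

For integers $m,k\ge1$ and $d\ge0$, and for $p\in[0,1/2]$, put
\[
L_m=m\cot\frac{\pi}{2m},\qquad \Lambda_k=L_k+L_{k+1},\qquad
K(k,d,p)=\min\Big\{\Lambda_k,\ 2d+1,\ \frac1p\Big\},
\]
with $\Lambda_\infty=1/0=\infty$. Thus $\Lambda_1=2$, $\Lambda_2=2+3\sqrt3$, and $\Lambda_k\sim4k^2/\pi$.

\subsection{The lower bound}

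We proceed in two steps.

\paragraph{Step 1: Restricting to partial swaps.} Two points of the simplex that differ by $\epsilon$ in one coordinate are at $\ell_1$-distance at least $2\epsilon$. Together with Jensen's inequality and $s_t\in\cS$, this gives
\begin{equation}\label{eq:PM}
\PP\ge2M,\qquad\text{where}\quad M=\max_{t\in\{0,1\}^\cU}\frac1n\sum_{u\in\cU}|g_u(t)|.
\end{equation}

\paragraph{Step 2: Finding a swap that spillovers cannot cancel.} Swap a random share $x$ of viewers. Let $a(x)$ be the mean response of a swapped viewer and $b(x)$ that of an unswapped viewer, so that $\tau=a-b$. Movement in either group counts toward power, and hence $x|a(x)|+(1-x)|b(x)|\le M$. For $M$ to be small, the position effect must therefore decay quickly as $x$ grows. Low order limits how fast it can decay. If viewers have few neighbors, we can instead swap many viewers who do not affect each other. Appendix~\ref{app:main} makes this quantitative and proves the following result.

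\begin{theorem}\label{thm:main}
Suppose the responses have order at most $k$ and at most $d$ neighbors. For every $p\in[0,1/2]$,
\[
\PP\ \ge\ \frac{2}{K(k,d,p)}\cdot\frac1n\sum_{u\in\cU}|\tau_u(p)|
\ \ge\ \frac{2\beta_p}{\min\{\Lambda_k,\ 2d+1,\ 1/p\}}.
\]
\end{theorem}

For example, \citet{HJM22} read the estimate of \citet{NK15} for search advertising as $\beta=0.0048$, and conclude that $\PP\ge0.0048$ in the absence of interference. Under the same reading and the same assumption, Theorem~\ref{thm:main} gives $\PP\ge0.0096$. It gives $\PP\ge0.0048$ under arbitrary additive spillovers between queries, and $\PP\ge0.0013$ under arbitrary pairwise interactions.

\subsection{Optimality of the bound}

Let $K^*(k,d,p)$ be the supremum of $2\beta_p/\PP$ over all instances of the design with $\PP>0$, order at most $k$ and at most $d$ neighbors. The population may have any finite size. Theorem~\ref{thm:main} says that $K^*\le K$.

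\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_0$ such that the following holds for all $k$, $d$ and $p\in[0,1/2]$. Let $K\le K'$ be the two smallest of the three numbers $\Lambda_k$, $2d+1$ and $1/p$. If $K=\infty$ then $K^*=\infty$, and otherwise
\[
K\cdot\max\Big\{\frac16,\ 1-c_0\sqrt{K/K'}\Big\}\ \le\ K^*\ \le\ K .
\]
In particular, $K^*(k,\infty,0)=\Lambda_k$, $\ K^*(\infty,d,0)=2d+1$, and $K^*(\infty,\infty,p)=1/p$.
\end{theorem}

The instances behind this theorem control the supremum over all of $\cS$. Thus no choice of action within the design can lead to a better bound. The proof is in Appendix~\ref{app:sharp}.

\section{Bounds from the position effect curve}

The order of a response is hard to verify. The curve $x\mapsto\tau(x)$ is a population average, and each of its interior values is the target of an A/B test. The next result identifies what this curve implies about power in a large population. For continuous $q\colon[0,1]\to\mathbb R$, let
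\[
\Phi(q)=2\max_{x\in[0,1]}\ \min\{x,1-x\}\,|q(x)|.
\]

\begin{proposition}\label{prop:curve}
Every instance satisfies $\PP\ge\Phi(\tau)$. Conversely, for every continuous $q\colon[0,1]\to[-\frac12,\frac12]$ there is a sequence of instances along which $\tau\to q$ uniformly and $\PP\to\Phi(q)$.
\end{proposition}

\begin{corollary}\label{cor:curve}
The following hold with no restriction on the order or the number of neighbors.
\begin{enumerate}
\item If $\tau$ is a polynomial of degree at most $k-1$, then $\PP\ge\beta_p/L_{k+1}$ for all $p\in[0,1/2]$.
\item If $\tau$ is $\Gamma$-Lipschitz, then $\PP\ge\beta-\Gamma/2$ when $\Gamma\le\beta$, and $\PP\ge\beta^2/(2\Gamma)$ when $\Gamma>\beta$.
\end{enumerate}
\end{corollary}

Since $2L_{k+1}/\Lambda_k\to1$, the first part is asymptotically optimal by Theorem~\ref{thm:sharp}. The second part with $\Gamma=0$ shows that $\PP\ge\beta$ under arbitrary nonlinear spillovers, as long as they leave the average position effect unchanged.

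\section{Discussion}

A firm faced with evidence of position effects might object that its users influence each other, and that the effects would wash out at scale. Our results delimit this objection. Strong spillovers are not enough to sustain it. Performative power can be far below a measured position effect only if the measurement treats a small share of viewers, the network has large neighborhoods, and the interactions have high order. An investigator who runs a balanced experiment removes the first of these conditions by design.

Our statements concern population quantities. Estimating $\beta_p$ under interference raises separate questions \citep{SAH21}, as does extrapolating a regression discontinuity estimate to all viewers. Theorem~\ref{thm:sharp} concerns the ratio of position effect to power, so better bounds may hold when the effect is a large fraction of the outcome range. We also leave open the exact value of $K^*$ when two of the three terms are comparable.

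\begin{thebibliography}{99}
\small
\bibitem[Cheng et~al.(2023)]{CHM23} G.~Cheng, M.~Hardt, and C.~Mendler-D\"unner. Causal inference out of control: Estimating the steerability of consumption. arXiv:2302.04989, 2023.
\bibitem[Choi(2024)]{Choi24} D.~Choi. Agnostic characterization of interference in randomized experiments. arXiv:2410.13142, 2024.
\bibitem[Cortez et~al.(2022)]{CEY22} M.~Cortez, M.~Eichhorn, and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.
\bibitem[Cortez-Rodriguez et~al.(2023)]{CEY23} M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood interference with low order interactions under unit randomized design. \emph{Journal of Causal Inference}, 2023. arXiv:2208.05553.
\bibitem[Eskenazis and Ivanisvili(2020)]{EI20} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probability Theory and Related Fields}, 2020. arXiv:1902.02406.
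\bibitem[Hardt et~al.(2022)]{HJM22} M.~Hardt, M.~Jagadeesan, and C.~Mendler-D\"unner. Performative power. arXiv:2203.17232, 2022.
\bibitem[Hardt and Mendler-D\"unner(2023)]{HM23} M.~Hardt and C.~Mendler-D\"unner. Performative prediction: Past and future. arXiv:2310.16608, 2023.
\bibitem[Hudgens and Halloran(2008)]{HH08} M.~G. Hudgens and M.~E. Halloran. Toward causal inference with interference. \emph{Journal of the American Statistical Association}, 103:832--842, 2008.
\bibitem[Kandiros et~al.(2026)]{KHS26} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem[Mendler-D\"unner et~al.(2024)]{MCH24} C.~Mendler-D\"unner, G.~Carovano, and M.~Hardt. An engine not a camera: Measuring performative power of online search. In \emph{NeurIPS}, 2024.
\bibitem[Narayanan and Kalyanam(2015)]{NK15} S.~Narayanan and K.~Kalyanam. Position effects in search advertising and their moderators: A regression discontinuity approach. \emph{Marketing Science}, 34:388--407, 2015.
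\bibitem[Nisan and Szegedy(1994)]{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4:301--313, 1994.
\bibitem[S\"avje et~al.(2021)]{SAH21} F.~S\"avje, P.~M. Aronow, and M.~G. Hudgens. Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics}, 49:673--701, 2021.
\bibitem[Schur(1919)]{Schur19} I.~Schur. \"Uber das Maximum des absoluten Betrages eines Polynoms in einem gegebenen Intervall. \emph{Mathematische Zeitschrift}, 4:271--287, 1919.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$, and $\Ch_m$ is the Chebyshev polynomial with $\Ch_m(\cos\theta)=\cos m\theta$. We use Markov's inequality in the form $\|H'\|\le2m^2\|H\|$ for real polynomials $H$ of degree at most $m$. We also use
\begin{equation}\label{eq:size}
L_m\ge m^2/2\quad(m\ge2),\qquad \Lambda_k\le2k^2\quad(k\ge1).
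\end{equation}
The first bound follows from $\tan y\le4y/\pi$ on $[0,\pi/4]$. The second follows from $L_m\le2m^2/\pi$ for $k\ge3$, and from the values of $\Lambda_1$ and $\Lambda_2$ otherwise.

\subsection{Auxiliary results}

Define
\[
Q_m(x)=-\Ch_m\Big((1-2x)\cos\frac{\pi}{2m}\Big).
\]
Then $\|Q_m\|\le1$, $Q_m(0)=Q_m(1)=0$ and $Q_m'(0)=2L_m$. In particular $Q_1=0$. For $m\ge2$, the critical points of $Q_m$ are
\[
x_j=\frac12\Big(1-\frac{\cos(j\pi/m)}{\cos(\pi/2m)}\Big),\qquad j=1,\dots,m-1.
\]
They satisfy $0<x_1<\dots<x_{m-1}<1$, $\ x_{m-j}=1-x_j$, and $Q_m(x_j)=(-1)^{j-1}$. Put
\[
r_m(x)=\prod_{j=1}^{m-1}(1-x/x_j),\qquad r_1=1.
\]
Then $Q_m'=2L_mr_m$, and the symmetry of the nodes gives $r_m(1)=(-1)^{m-1}$.

\begin{lemma}\label{lem:interp}
Let $H$ be a polynomial of degree at most $m$ with $H(0)=0$ and $\|H\|\le1$. If $x\in[0,1]$ and $xL_m\le1$, then
\[
\big|H(x)-(-1)^{m-1}x\,r_m(x)H(1)\big|\le L_m\,x\,(1+r_m(x)).
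\]
If in addition $m\ge2$, then $0\le r_m(x)\le1-2x$.
\end{lemma}

\begin{proof}
For $m=1$ both sides vanish, so let $m\ge2$. On $[0,x_1]$ the function $r_m$ is a product of nonnegative decreasing affine functions, and is therefore convex. Bounding it by its chord gives
\begin{equation}\label{eq:chord}
Q_m(y)=2L_m\int_0^yr_m\ \le\ L_m\,y\,(1+r_m(y))\qquad(0\le y\le x_1).
\end{equation}
At $y=x_1$ this reads $1\le L_mx_1$. Hence $x\le x_1\le1/2$, and $0\le r_m(x)\le1-x/x_1\le1-2x$.

Let $\ell_0,\dots,\ell_m$ be the Lagrange basis for the nodes $0,x_1,\dots,x_{m-1},1$. The last basis polynomial is $\ell_m(x)=(-1)^{m-1}x\,r_m(x)$. For $1\le j\le m-1$ and $x\in[0,x_1]$, the factors of $\ell_j(x)$ that come from $x_1,\dots,x_{j-1}$ are nonpositive, and all its other factors are nonnegative. So $|\ell_j(x)|=(-1)^{j-1}\ell_j(x)=Q_m(x_j)\ell_j(x)$. Interpolating $H$ and $Q_m$, we obtain
\[
|H(x)-\ell_m(x)H(1)|=\Big|\sum_{j=1}^{m-1}\ell_j(x)H(x_j)\Big|\le\sum_{j=1}^{m-1}|\ell_j(x)|=Q_m(x).
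\]
Now apply \eqref{eq:chord}.
\end{proof}

The next lemma turns any family of functions into an instance of the design.

\begin{lemma}\label{lem:realize}
Let $g_u\colon\{0,1\}^\cU\to\mathbb R$ satisfy $g_u(0)=0$, and define $M$ from these functions as in \eqref{eq:PM}. If $\epsilon>0$ and $\epsilon|g_u(t)|\le1/2$ for all $u$ and $t$, there is an instance with responses $\epsilon g_u$ and $\PP=2\epsilon M$.
\end{lemma}

\begin{proof}
Take three items $0,1,2$ and $s_{\rm curr}(u)=(-3,1,0)$, so that $\delta=1$. Break ties by index. Every $s\in\cS$ shows each viewer either $(1,2)$ or $(2,1)$. Let $t(s)$ indicate the viewers who are shown $(2,1)$, and set
\[
z_s(u)=\big(0,\ \tfrac12+\epsilon g_u(t(s)),\ \tfrac12-\epsilon g_u(t(s))\big).
\]
Then $\|z_s(u)-z(u)\|_1=2\epsilon|g_u(t(s))|$, and $t(s_t)=t$ for every $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:PM}, it suffices to show that $\frac1n\sum_u|\tau_u(p)|\le KM$. This inequality concerns only the functions $g_u$. Replacing some $g_u$ by $-g_u$ changes neither of its sides, nor $k$ or $d$. We may therefore assume that $\tau_u(p)\ge0$ for all $u$, so that the left side is $\tau(p)$. The case $M=0$ is trivial, so we also rescale to $M=1$.

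For $T$ with independent Bernoulli$(x)$ coordinates, let $a_u(x)=\E g_u(T^{u\to1})$ and $b_u(x)=\E g_u(T^{u\to0})$. Let $a$ and $b$ be their averages over $u$, so that $\tau=a-b$. We prove the three bounds in turn.

\paragraph{The bound $1/p$.} Conditioning on $T_u$ gives $\E|g_u(T)|\ge x|a_u(x)|+(1-x)|b_u(x)|$. Averaging over $u$, we find for all $x\in[0,1]$ that
\begin{equation}\label{eq:basic}
\min\{x,1-x\}\,|\tau(x)|\ \le\ x|a(x)|+(1-x)|b(x)|\ \le\ M .
\end{equation}
In particular $\tau(p)\le1/p$.

\paragraph{The bound $\Lambda_k$.} Let $k$ be finite. Then $b$ is a polynomial of degree at most $k$ with $b(0)=0$. The difference $g_u(t^{u\to1})-g_u(t^{u\to0})$ has degree at most $k-1$, and hence so does $\tau$. Define
\[
F=xa+(1-x)b=b+x\tau,\qquad G=xa-(1-x)b .
\]
We have $\deg F\le k$, $\ \deg G\le k+1$, $\ F(0)=G(0)=0$ and $F(1)=G(1)$. By \eqref{eq:basic}, $\|F\|\le1$ and $\|G\|\le1$. Moreover,
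\begin{equation}\label{eq:identity}
2x(1-x)\,\tau(x)=(1-2x)F(x)+G(x).
\end{equation}

Fix $0<x\le1/\Lambda_k$, and note that $x\le1/2$. Write $r=r_k(x)$ and $r'=r_{k+1}(x)$. Apply Lemma~\ref{lem:interp} to $F$ with $m=k$ and to $G$ with $m=k+1$. The two endpoint terms carry opposite signs, and $F(1)=G(1)\in[-1,1]$. Dividing \eqref{eq:identity} by $x$ therefore gives
\begin{equation}\label{eq:combine}
2(1-x)|\tau(x)|\le(1-2x)L_k(1+r)+L_{k+1}(1+r')+|(1-2x)r-r'|.
\end{equation}
By the same lemma, $1-r\ge0$ and $1-2x-r'\ge0$. Hence
\begin{align*}
|(1-2x)r-r'|&\le(1-2x)(1-r)+(1-2x-r')\\
&\le(1-2x)L_k(1-r)+L_{k+1}(1-2x-r').
\end{align*}
The last step uses $L_m\ge1$ for $m\ge2$, and $r=1$ when $k=1$. Substituting into \eqref{eq:combine}, the terms in $r$ and $r'$ cancel:
\[
2(1-x)|\tau(x)|\le2(1-2x)L_k+2(1-x)L_{k+1}\le2(1-x)\Lambda_k .
\]
So $|\tau(x)|\le\Lambda_k$ on $(0,1/\Lambda_k]$, and by continuity also at $x=0$. For $1/\Lambda_k<p\le1/2$ we already know that $\tau(p)\le1/p<\Lambda_k$.

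\paragraph{The bound $2d+1$.} Let $d$ be finite. Form the undirected graph that joins each $u$ to the members of $N(u)$. Any $j$ vertices span at most $dj$ edges, so every nonempty subgraph has a vertex of degree at most $2d$. Greedy coloring therefore partitions $\cU$ into independent sets $I_1,\dots,I_{2d+1}$, some of which may be empty. We construct possibly random assignments $T^1,\dots,T^{2d+1}$ such that
\begin{equation}\label{eq:cover}
|\tau_u(p)|\le\sum_{c=1}^{2d+1}\E|g_u(T^c)|\qquad\text{for every }u.
\end{equation}
Averaging \eqref{eq:cover} over $u$ then gives $\tau(p)\le2d+1$.

If $d=0$, let $T^1$ swap everyone. Then $g_u(T^1)=\tau_u(p)$.

If $d=1$, let $T^c$ swap everyone outside $I_c$. Suppose $N(u)=\{v\}$. As $c$ varies, $(T^c_u,T^c_v)$ takes each of the values $(1,0)$, $(1,1)$ and $(0,1)$. Viewing $g_u$ as a function of these two coordinates, we have
\[
\tau_u(p)=(1-p)g_u(1,0)+p\,g_u(1,1)-p\,g_u(0,1),
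\]
and \eqref{eq:cover} follows. If $N(u)$ is empty, then $g_u(T^c)=\tau_u(p)$ for two values of $c$.

If $d\ge2$, draw $T$ with independent Bernoulli$(p)$ coordinates, and obtain $T^c$ by setting the coordinates in $I_c$ to one. For the color $c$ of $u$, no neighbor of $u$ lies in $I_c$. So $g_u(T^c)=g_u(T^{u\to1})$, and this color contributes at least $|a_u(p)|$. At least $d\ge2$ colors appear neither on $u$ nor in $N(u)$. Each of them contributes $\E|g_u(T)|\ge(1-p)|b_u(p)|\ge|b_u(p)|/2$. The sum in \eqref{eq:cover} is thus at least $|a_u(p)|+|b_u(p)|\ge|\tau_u(p)|$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Since $K^*$ is nondecreasing in $k$ and $d$, the statements for infinite values follow by taking limits. So let $k$ and $d$ be finite, and put $\eta=K/K'$. By Lemma~\ref{lem:realize}, it suffices to construct functions $g_u$ with $g_u(0)=0$, order at most $k$ and at most $d$ neighbors, for which $\tau(p)/M$ is large.

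In all constructions with $d\ge1$, each viewer has exactly $d$ neighbors, and we write $x_u=\frac1d\sum_{v\in N(u)}t_v$. We let $X$ denote a Binomial$(d,p)$ variable divided by $d$. In the \emph{complete network}, $n=d+1$ and $N(u)=\cU\setminus\{u\}$. If $j$ viewers are swapped there, a swapped viewer has $x_u=x:=(j-1)/d$ and an unswapped viewer has $x_u=x':=j/d$. For $1\le j\le n$,
\begin{equation}\label{eq:shares}
j/n\le x+1/n,\qquad 1-j/n\le1-x'+1/n .
\end{equation}

\begin{lemma}\label{lem:meanfield}
Let $F$ and $G$ be polynomials of degrees at most $m$ and $m+1$, with $\|F\|,\|G\|\le1$, $\ F(0)=G(0)=0$ and $F(1)=G(1)$. Define the polynomials
\[
a=\frac{F+G}{2x},\qquad b=\frac{F-G}{2(1-x)},\qquad q=a-b,
\]
and let $R=2(m+1)^2$. On the complete network with $d\ge1$, the functions $g_u(t)=b(x_u)+t_u\,q(x_u)$ have order at most $m$, vanish at $t=0$, and satisfy
\[
M\le1+3R/d,\qquad |\tau(p)-q(0)|\le2R^2p,\qquad |\tau(p)-q(p)|\le2R^2\sqrt{p/d}.
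\]
\end{lemma}

\begin{proof}
We have $\deg b\le m$ and $b(0)=0$. Since $xq=F-b$, also $\deg q\le m-1$. This gives the order and $g_u(0)=0$.

Let $A=xa$ and $B=(1-x)b$. Then $|A|+|B|=\max\{|F|,|G|\}\le1$ on $[0,1]$. Markov's inequality gives $\|A'\|,\|B'\|\le R$. As $A(0)=B(1)=0$, it follows that $\|a\|,\|b\|\le R$. A second application gives $\|q'\|\le2R^2$.

If $1\le j\le d$ viewers are swapped, then by \eqref{eq:shares} the average of $|g_u|$ is
\[
\frac jn|a(x)|+\Big(1-\frac jn\Big)|b(x')|\le|A(x)|+|B(x')|+\frac{2R}n\le1+\frac Rd+\frac{2R}n .
\]
For $j=0$ the average is $0$, and for $j=n$ it is $|A(1)|\le1$. Finally, $\tau(p)=\E q(X)$, where $X\ge0$, $\ \E X=p$ and $\E|X-p|\le\sqrt{p/d}$.
\end{proof}

We also use the Fej\'er kernel. With $x=\sin^2\theta$, let
\[
\varphi_m(x)=\frac{1-\Ch_m(1-2x)}{2m^2x}=\frac{\sin^2m\theta}{m^2\sin^2\theta}=\frac1{m^2}\sum_{i,j=1}^m\cos\big(2(i-j)\theta\big).
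\]
This is a polynomial in $x$ of degree $m-1$ with $\varphi_m(0)=1$. On $[0,1]$ it satisfies
\begin{equation}\label{eq:fejer}
0\le\varphi_m\le1,\qquad x\varphi_m(x)\le\frac1{m^2},\qquad \varphi_m(x)\ge1-\frac{m^2-1}3\,x .
\end{equation}
The last bound follows from $\cos2l\theta\ge1-2l^2\sin^2\theta$ for integers $l$, and $\sum_{i,j}(i-j)^2=m^2(m^2-1)/6$.

\paragraph{The factor $1/6$.} The functions $g_u=t_u$ have $\tau(p)/M=1$, which settles the case $K\le6$. Let $K>6$, so that $d\ge3$, and take $m=\lceil\sqrt{K/2}\,\rceil\ge2$. By \eqref{eq:size}, $m\le k$. Also $m^2-1\le K$. This is clear for $m=2$, and for $m\ge3$ it follows from $m^2-1\le2(m-1)^2<K$. On the complete network, let $g_u=t_u\varphi_m(x_u)$. By \eqref{eq:shares} and \eqref{eq:fejer},
\[
M\le\frac1{m^2}+\frac1{d+1}\le\frac4K,\qquad \tau(p)=\E\varphi_m(X)\ge1-\frac{Kp}3\ge\frac23 .
\]
Hence $K^*\ge K/6$.

It remains to prove $K^*\ge(1-c_0\sqrt\eta)K$. Taking $c_0\ge2$, we may assume $\eta\le1/4$. There are three cases. In the first two, $2d+1\ge K'\ge2$, so $d\ge1$ and $d\ge K'/3$.

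\paragraph{Case 1: $K=\Lambda_k$.} Apply Lemma~\ref{lem:meanfield} with $m=k$, $F=Q_k$ and $G=Q_{k+1}$. Then $q(0)=(F'(0)+G'(0))/2=\Lambda_k=K$. By \eqref{eq:size}, $R\le4L_{k+1}\le4K$. Since $p\le1/K'$, we obtain
\[
M\le1+36\eta,\qquad \tau(p)\ge K(1-32\eta).
\]

\paragraph{Case 2: $K=1/p$.} Let $m=\lceil\sqrt{2K}\,\rceil\ge2$. As $2k^2\ge\Lambda_k\ge K'\ge4K$, we have $m\le k$. Put $\alpha=\pi/(2m)$ and $c=\cos\alpha$, and let
\[
F(x)=G(x)=-\Ch_m\big(c-(c-\cos2\alpha)\,x/p\big).
\]
Then $F(0)=0$ and $F(p)=1$. The argument of $\Ch_m$ stays in $[-1,1]$ for $x\in[0,1]$, because
\[
c-\cos2\alpha=(1-c)(1+2c)\le\frac{\alpha^2}2\cdot\frac32(1+c)\le\frac2{m^2}(1+c)\le p(1+c).
\]
So Lemma~\ref{lem:meanfield} applies. Here $q(p)=F(p)/p=K$ and $R\le2(\sqrt{2K}+2)^2\le16K$. Therefore
\[
M\le1+144\eta,\qquad \tau(p)\ge K\big(1-512\sqrt{3\eta}\,\big).
\]

\paragraph{Case 3: $K=2d+1$.} For $d=0$, take $g_u=t_u$. For $d\ge1$, let $\cU$ be the integers modulo $2d+1$, and let $N(u)=\{u+1,\dots,u+d\}$. Of any two distinct viewers, exactly one belongs to the neighbor set of the other. Take $m=\lceil k/2\rceil$ and
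\[
g_u(t)=t_u\,\varphi_m(x_u)^2 .
\]
The order is at most $2m-1\le k$, and \eqref{eq:size} gives $m^2\ge k^2/4\ge K'/8$.

Fix $t$, and sort the swapped viewers by their numbers of swapped neighbors, $e_1\le e_2\le\cdots$. The first $j$ of them form $\binom j2$ pairs, and each pair contributes one to $e_1+\dots+e_j$. Hence $e_j\ge(j-1)/2$. For $j\ge2$, \eqref{eq:fejer} now gives
\[
\varphi_m(e_j/d)\le\frac{2d}{m^2(j-1)}\le\frac{8\eta}{j-1}.
\]
Thus $\sum_u|g_u(t)|\le1+64\eta^2\pi^2/6$. Moreover $\tau(p)=\E\varphi_m(X)^2\ge(1-p)^d\ge1-pd$. We obtain
\[
M\le(1+106\eta^2)/K,\qquad \tau(p)\ge1-\eta .
\]

In all three cases $K^*\ge(1-c_0\sqrt\eta)K$ for a sufficiently large absolute constant $c_0$. \qed

\subsection{Proof of Proposition~\ref{prop:curve}}

Inequality \eqref{eq:basic} does not use the normalizations made in Appendix~\ref{app:main}. Together with \eqref{eq:PM}, it gives $\PP\ge\Phi(\tau)$.

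For the converse, fix $0<\rho<1/2$. Let $h\colon[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac12-\rho]$ and equal to $1$ on $[\frac12+\rho,1]$. On the complete network, set
\[
g_u(t)=\big(t_u-h(x_u)\big)\,q(x_u).
\]
Then $g_u(0)=0$ and $|g_u|\le1/2$, so Lemma~\ref{lem:realize} applies with $\epsilon=1$. The curve $\tau$ is the $d$-th Bernstein polynomial of $q$, which converges uniformly to $q$ as $d\to\infty$. By uniform continuity of $h$ and $q$,
\[
\limsup_{d\to\infty}\PP\le2\max_x\big[x(1-h(x))+(1-x)h(x)\big]\,|q(x)|\le\Phi(q)+2\rho,
\]
since the bracket is at most $\min\{x,1-x\}+2\rho$. Letting $\rho\to0$ slowly with $d$ gives a sequence with $\limsup\PP\le\Phi(q)$. The first part gives $\liminf\PP\ge\Phi(q)$. \qed

\subsection{Proof of Corollary~\ref{cor:curve}}

For the first part, let $H(x)=x(1-x)\tau(x)$. This polynomial has degree at most $k+1$ and vanishes at $0$ and $1$. By Proposition~\ref{prop:curve}, $\|H\|\le\PP/2$. For $0<p\le1/L_{k+1}$, Lemma~\ref{lem:interp} gives
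\[
p(1-p)\beta_p\le\tfrac12\,\PP\,L_{k+1}\,p\,\big(1+r_{k+1}(p)\big)\le\PP\,L_{k+1}\,p(1-p).
\]
The case $p=0$ follows by continuity. For $1/L_{k+1}<p\le1/2$, Proposition~\ref{prop:curve} gives $\beta_p\le\PP/(2p)\le\PP L_{k+1}$.

For the second part, Proposition~\ref{prop:curve} gives $\PP\ge2x(\beta-\Gamma x)$ for all $x\in[0,1/2]$. Take $x=1/2$ when $\Gamma\le\beta$, and $x=\beta/(2\Gamma)$ when $\Gamma>\beta$. \qed

\end{document}
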